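\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A short proof of uniqueness for phase retrieval\\ with media diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives short proofs of the theorems of Cheng, Ren, and Soedjak on recovering the phase of a wave from its intensity in several linear or nonlinear media. The relative phase of two waves with the same intensity satisfies an equation in divergence form. Differentiating this equation once in the direction of propagation gives a linear equation for the coefficient of the medium, from which uniqueness can be read off. The argument also shows that three nonlinear media are enough in every dimension, and that the rank and nondegeneracy hypotheses are needed at only one point.
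\end{abstract}

\section{Introduction}

Optical detectors record the intensity of a wave and lose its phase. Restoring the phase is a basic problem in imaging; see~\cite{Fienup,Shechtman,Zuo} and the references there for the many methods that have been proposed.

Consider a wave that enters a medium at the plane $z=0$. In the Fresnel regime, its envelope satisfies
\begin{equation}\label{EQ:Model}
\begin{array}{rcll}
i\dfrac{\partial u}{\partial z}+\kappa(\bx)\Delta u+\beta(\bx)g(u)u&=&0,&\mbox{in}\ \ (0,\eps]\times\Omega\\[2ex]
u(0,\bx)&=&f(\bx),&\mbox{in}\ \ \Omega
\end{array}
\end{equation}
where $\Delta$ acts on $\bx\in\Omega\subset\bbR^d$, and the real coefficients $\kappa$ and $\beta$ describe the medium. The choices $g=0$, $g(u)=|u|^2$, and $g(u)=u$ give the \emph{linear}, \emph{Gross-Pitaevskii}, and \emph{quadratic} models respectively.

\medskip
\noindent{\bf Phase retrieval problem:} Find $f$, given
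\[
\Lambda_f(\kappa,\beta):=|u|\big|_{[0,\eps]\times\Omega}
\]
for a family of known media $(\kappa,\beta)$.
\medskip

In the first two models, $f$ and $fe^{i\varphi}$ produce the same data for every real constant $\varphi$. With one medium there can be further ambiguities. Pineau, Ramos, and Taylor~\cite{PRT} proved that the constant phase is the only one for $L^2$ solutions on the line, with $\kappa=1$ and a large class of real potentials, and that this fails for the free equation when $d\ge2$. Methods based on the transport of intensity equation~\cite{Teague} obtain uniqueness from boundary information; see~\cite{GRN,Kirisits,Zuo}.

Cheng, Ren, and Soedjak~\cite{CRS} showed that varying the medium can take the place of boundary information. Under rank conditions on the media and a nondegeneracy condition on the wave, varying $\kappa$ determines $f$ up to a constant phase in the linear and Gross-Pitaevskii models. Under a rank condition alone, varying $\beta$ determines $f$ in the quadratic model. Their proofs are the only ones that we know. They derive an evolution system for the three functions $|u|$, $\Re u/|u|$, and $\Im u/|u|$, and use it to expand $\partial_z^2|u|$ in full, once for each model. For the linear model, they then isolate the phase gradient in the coefficient of $\nabla\kappa$ by proving that the other terms in that coefficient are determined by the data.

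The purpose of this work is to prove these theorems without the expansions. We subtract before we differentiate. In the linear model, two waves with the same intensity $I=|u|^2$ have a relative phase $\theta$ that satisfies
\[
\nabla\cdot(I\nabla\theta)=0,
\]
an equation from which $\kappa$ is absent. At $z=0$, both $\partial_zI$ and $\partial_z\theta$ are $\kappa$ times a function that does not depend on the medium. Hence the $z$-derivative of this equation is a homogeneous linear equation in $\kappa$ with just two terms, and the rank condition removes them one after the other. The Gross-Pitaevskii term disappears in the subtraction, so that model needs no further calculation.

The idea of using two $z$-derivatives of the data at $z=0$, and of separating their terms by a rank condition, is due to~\cite{CRS}. The equation for the relative phase is classical; see~\cite{GRN} in optics and~\cite{MB} in quantum mechanics. Subtracting two continuity equations and differentiating at the initial time is also the method of Runge and Gross~\cite{RG}, in whose problem the potential is unknown and the initial state is fixed. Our contribution is to combine these ideas so that the calculations of~\cite{CRS} become unnecessary.

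The paper has the following structure. Section~\ref{SEC:Linear} proves \cite[Theorem~2.1 and Corollary~2.4]{CRS}, and Section~\ref{SEC:Nonlinear} proves \cite[Theorem~3.1]{CRS}. These two sections use only calculus. Section~\ref{SEC:Formulas} shows that the method also yields reconstruction formulas, and Section~\ref{SEC:General} weakens the hypotheses. Section~\ref{SEC:Concl} has some final comments.

\section{Determining the phase gradient with linear media}
\label{SEC:Linear}

We work in the setting of~\cite{CRS}. No boundary condition will be used.

\medskip
\noindent{\bf Technical Assumptions:}
\begin{itemize}
\item The set $\Omega\subset\bbR^d$ is open and connected.
\item The functions $\kappa,\beta\in\cC^2(\Omega)$ are real, $f\in\cC^2(\Omega)$ is complex, and $\kappa$ and $f$ have no zeros.
\item For the solutions under consideration, $u$, $\partial_zu$, and their $\bx$-derivatives up to order two are continuous on $[0,\eps]\times\Omega$.
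\end{itemize}
Connectedness is implicit in~\cite{CRS}; without it, the results hold on each component. Solutions are taken there to be as smooth as the calculations require, and the last item is a convenient form of that convention. By~\eqref{EQ:Model}, it implies $\Delta f\in\cC^2(\Omega)$. Appendix~\ref{SEC:Regularity} shows that it is in fact enough to have classical solutions.

Given two incident waves $f_1,f_2$ and a medium, we write $u_1,u_2$ for the corresponding solutions.

\begin{theorem}[{\cite[Theorem 2.1]{CRS}}]\label{THM:Linear}
In the linear model, let $\Lambda_{f_1}(\kappa_m,0)=\Lambda_{f_2}(\kappa_m,0)$ for $1\le m\le N$. Suppose that at every point of $\Omega$ the matrix
\begin{equation}\label{EQ:K}
\cK:=\begin{pmatrix}\kappa_m&\partial_{x_1}\kappa_m&\cdots&\partial_{x_d}\kappa_m&\Delta\kappa_m\end{pmatrix}_{1\le m\le N}
\end{equation}
has rank $d+2$, and $\partial_z|u_1|\big|_{z=0}\neq0$ for the medium $\kappa_1$. Then $f_2=f_1e^{i\varphi}$ for a real constant $\varphi$.
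\end{theorem}

We argue on an arbitrary ball $B$ with $\overline B\subset\Omega$. For small $\delta>0$, a solution has no zeros in the convex set $[0,\delta]\times\overline B$. There we can write $u=\sqrt I\,e^{i\phi}$, with $\phi$ real and as smooth as $u$. We use one $\delta$ for the finitely many solutions involved, and for each incident wave we use the same initial phase $\phi(0,\cdot)$ in all media. The proof rests on two standard identities, of which the first is the transport of intensity equation.

\begin{lemma}\label{LEM:Transport}
A solution $u=\sqrt I\,e^{i\phi}$ of~\eqref{EQ:Model} satisfies
\begin{align}
\partial_zI&=-2\kappa\,\nabla\cdot(I\nabla\phi)-2\beta I\Im g(u),\label{EQ:Intensity}\\
\partial_z\phi&=\kappa\Re(\Delta u/u)+\beta\Re g(u).\label{EQ:Phase}
\end{align}
\end{lemma}
\begin{proof}
Take real and imaginary parts in
\[
\frac{\partial_zI}{2I}+i\,\partial_z\phi=\frac{\partial_zu}{u}=i\kappa\frac{\Delta u}{u}+i\beta g(u),
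\]
and use $I\Im(\Delta u/u)=\Im(\overline u\Delta u)=\nabla\cdot\Im(\overline u\nabla u)=\nabla\cdot(I\nabla\phi)$.
\end{proof}

For two solutions with the same intensity $I$, let $\theta:=\phi_2-\phi_1$. We also set
\begin{equation}\label{EQ:rs}
r:=-2\Im(\overline{f_1}\Delta f_1),\qquad s:=\Re\Big(\frac{\Delta f_2}{f_2}-\frac{\Delta f_1}{f_1}\Big).
\end{equation}
What matters is that $r$, $s$, $I|_{z=0}$, and $\theta|_{z=0}$ do not depend on the medium.

\begin{proof}[Proof of Theorem~\ref{THM:Linear}]
Let $\kappa$ be one of the $\kappa_m$. Subtracting the equations~\eqref{EQ:Intensity} for $u_1$ and $u_2$ gives
\begin{equation}\label{EQ:Relative}
\nabla\cdot(I\nabla\theta)=0\quad\mbox{in}\ \ [0,\delta]\times B.
\end{equation}
By Lemma~\ref{LEM:Transport},
\begin{equation}\label{EQ:Initial}
\partial_zI=\kappa r,\qquad\partial_z\theta=\kappa s\qquad\mbox{at}\ \ z=0.
\end{equation}
In particular, the hypothesis on $\partial_z|u_1|$ says that $r$ has no zeros. Differentiating~\eqref{EQ:Relative} in $z$ at $z=0$, we get
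\begin{equation}\label{EQ:Key}
\nabla\cdot\big(I\nabla(\kappa s)+\kappa r\nabla\theta\big)=0\quad\mbox{in}\ \ B.
\end{equation}
This identity is linear in $\kappa$, so it holds for every linear combination $\kappa$ of $\kappa_1,\dots,\kappa_N$. By the rank condition, such a combination can have any prescribed value of $(\kappa,\nabla\kappa,\Delta\kappa)$ at a given point $\bx_0\in B$.

The value $(0,0,1)$ gives $Is=0$ at $\bx_0$. Since $\bx_0$ is arbitrary, $s\equiv0$ in $B$. The value $(0,\nabla\theta(\bx_0),0)$ then gives $r|\nabla\theta|^2=0$ at $\bx_0$, so $\nabla\theta\equiv0$ in $B$. Thus $f_2/f_1=e^{i\theta}$ is locally constant, and hence constant in $\Omega$.
\end{proof}

\begin{corollary}[{\cite[Corollary 2.4]{CRS}}]\label{COR:GP}
Fix $\beta$. Theorem~\ref{THM:Linear} also holds for the Gross-Pitaevskii model with the media $(\kappa_m,\beta)$.
\end{corollary}
\begin{proof}
Since $g(u_1)=g(u_2)=I$ is real, \eqref{EQ:Relative} and~\eqref{EQ:Initial} are unchanged. The proof used nothing else about the model.
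\end{proof}

\section{Determining the phase with nonlinear media}
\label{SEC:Nonlinear}

In the quadratic model the nonlinear term survives the subtraction, and this fixes the constant phase. As in~\cite{CRS}, we take $\kappa=1$.

\begin{theorem}[{\cite[Theorem 3.1]{CRS}}]\label{THM:Quadratic}
In the quadratic model, let $\Lambda_{f_1}(1,\beta_m)=\Lambda_{f_2}(1,\beta_m)$ for $1\le m\le N$. Suppose that at every point of $\Omega$ the matrix
\begin{equation}\label{EQ:B}
\cB:=\begin{pmatrix}1&\beta_m&\beta_m^2&\partial_{x_1}\beta_m&\cdots&\partial_{x_d}\beta_m&\Delta\beta_m\end{pmatrix}_{1\le m\le N}
\end{equation}
has rank $d+4$. Then $f_1=f_2$.
\end{theorem}

\begin{proof}
Let $h:=f_2-f_1$, and let $\beta$ be one of the $\beta_m$. Subtracting the equations~\eqref{EQ:Intensity} now gives
\begin{equation}\label{EQ:Relative Q}
\nabla\cdot(I\nabla\theta)+\beta I\Im(u_2-u_1)=0\quad\mbox{in}\ \ [0,\delta]\times B.
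\end{equation}
At $z=0$ the first term does not depend on $m$. The first two columns of $\cB$ are independent, so $\Im h=0$. It follows that $\Re(f_j^2)=I-2(\Im f_j)^2$ is the same for $j=1,2$. Therefore Lemma~\ref{LEM:Transport} and~\eqref{EQ:Model} give, at $z=0$,
\[
\partial_zI=r-2\beta I\Im f_1,\qquad\partial_z\theta=s+\beta h,\qquad\partial_z\Im(u_2-u_1)=\Delta h.
\]
Differentiating~\eqref{EQ:Relative Q} in $z$ at $z=0$, we get
\begin{equation}\label{EQ:Key Q}
L\beta:=\nabla\cdot\big(I\nabla(\beta h)-2\beta I(\Im f_1)\nabla\theta\big)+\beta I\Delta h=-\nabla\cdot(I\nabla s+r\nabla\theta).
\end{equation}
Neither the linear operator $L$ nor the right-hand side depends on $m$.

Given $\bx_0\in B$, choose constants $c_m$ that combine the rows of $\cB(\bx_0)$ into $(0,\dots,0,1)$, and let $b:=\sum c_m\beta_m$. Since $\sum c_m=0$, we have $Lb=0$. Since $(b,\nabla b,\Delta b)=(0,0,1)$ at $\bx_0$, we have $Lb=Ih$ at $\bx_0$. Hence $h(\bx_0)=0$.
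\end{proof}

\section{Explicit phase reconstruction}
\label{SEC:Formulas}

The proofs in~\cite{CRS} lead to pointwise reconstruction algorithms. The corresponding formulas, written in terms of $I$, follow by differentiating~\eqref{EQ:Intensity} for a single wave. All quantities in this section are evaluated at $z=0$, with $\sigma:=\Re(\Delta f/f)$ and $r:=-2\Im(\overline f\Delta f)$.

For the linear model, $r=\partial_zI/\kappa$ is known, and
\[
-\frac{\partial_z^2I}{2\kappa}=\nabla\cdot\big(I\nabla(\kappa\sigma)+\kappa r\nabla\phi\big)=F_1\kappa+F_2\cdot\nabla\kappa+F_3\Delta\kappa,
\]
where $F_3=I\sigma$, $F_2=\nabla F_3+I\nabla\sigma+r\nabla\phi$, and $F_1$ is also independent of $\kappa$. Under the hypotheses of Theorem~\ref{THM:Linear}, a linear system with matrix $\cK$ determines $F_1,F_2,F_3$, and
\[
\nabla\phi=\frac1r\Big(F_2-\nabla F_3-I\nabla\frac{F_3}{I}\Big).
\]

For the quadratic model, $-\frac12\partial_zI$ is affine in $\beta$ with slope $I\Im f$, which determines $\Im f$. Moreover,
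\[
-\tfrac12\partial_z^2I=\nabla\cdot\big(I\nabla(\sigma+\beta\Re f)+\partial_zI\,\nabla\phi\big)+\beta\,\partial_z(I\Im u).
\]
As $\partial_zI$ and $\partial_zu$ are affine in $\beta$, this is a linear combination of $1,\beta,\beta^2,\nabla\beta,\Delta\beta$, in which $\Delta\beta$ has the coefficient $I\Re f$. A linear system with matrix $\cB$ thus determines $\Re f$.

\section{Uniqueness in more general settings}
\label{SEC:General}

\subsection{Data from three media}

Theorem~\ref{THM:Quadratic} calls for at least $d+4$ media. Identity~\eqref{EQ:Key Q} shows that the number need not grow with $d$.

\begin{proposition}\label{PROP:Three}
Let $\beta_1,\beta_2,\beta_3$ be functions of $x_1$ alone whose Wronskian has no zeros in $\Omega$, for instance $1$, $2+\cos x_1$, and $2+\sin x_1$. If $\Lambda_{f_1}(1,\beta_m)=\Lambda_{f_2}(1,\beta_m)$ for $m=1,2,3$ in the quadratic model, then $f_1=f_2$.
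\end{proposition}
\begin{proof}
The Wronskian condition implies that $\beta_1\ne\beta_2$ on a dense set. By~\eqref{EQ:Relative Q} and continuity, $\Im h=0$ and $\nabla\cdot(I\nabla\theta)=0$ at $z=0$. So~\eqref{EQ:Key Q} holds as before.

Suppose that the open set $U:=\{\bx\in B:h(\bx)\neq0\}$ contains a point $\bx_0$. Since $f_1$ and $f_2$ have equal moduli and equal imaginary parts, $f_2=-\overline{f_1}$ in $U$. By~\eqref{EQ:rs}, in $U$ we then have $s=0$ and
\[
r=\Im(\overline{f_2}\Delta f_2)-\Im(\overline{f_1}\Delta f_1)=\nabla\cdot(I\nabla\theta)=0.
\]
Thus $L\beta_m=0$ in $U$. By the Wronskian condition, some linear combination $b$ of the $\beta_m$ has $(b,\nabla b,\Delta b)=(0,0,1)$ at $\bx_0$. Then $0=Lb=Ih$ at $\bx_0$, a contradiction.
\end{proof}

\subsection{Hypotheses at a single point}

The function $r$ is the divergence of $-2\Im(\overline{f_1}\nabla f_1)$. If $f_1$ satisfies periodic or homogeneous Dirichlet conditions on a bounded domain, then $r$ has integral zero and must vanish somewhere. Such zeros are also noted in~\cite[Section~5]{CRS}. They do not affect uniqueness.

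\begin{proposition}\label{PROP:Point}
In Theorem~\ref{THM:Linear} and Corollary~\ref{COR:GP}, it suffices that the conditions on $\cK$ and $\partial_z|u_1|$ hold at one common point of $\Omega$. In Theorem~\ref{THM:Quadratic}, it suffices that $\cB$ has rank $d+4$ at one point.
\end{proposition}

Here, and only here, we use the unique continuation theorem of Aronszajn~\cite{Aronszajn}: if a real function $w\in\cC^2(B)$ satisfies $|\Delta w|\le C(|w|+|\nabla w|)$ in a ball $B$ and vanishes on a nonempty open subset, then $w\equiv0$ in $B$. (For $d=1$ this follows from Gronwall's inequality.)

\begin{proof}
By continuity the conditions hold in a small ball, where the results already proved give $f_2=f_1e^{i\varphi}$. In the quadratic model $\varphi=0$. In the other two models we may replace $f_1$ by $f_1e^{i\varphi}$. So the interior $G$ of $\{f_1=f_2\}$ is nonempty.

Let $B$ be a ball that meets $G$, with $\overline B\subset\Omega$. After subtracting a multiple of $2\pi$, the function $\theta|_{z=0}$ vanishes on a nonempty open subset of $B$. Since $|f_2-f_1|\le\sqrt I\,|\theta|$, equation~\eqref{EQ:Relative} or~\eqref{EQ:Relative Q} at $z=0$ gives $|\Delta\theta|\le C(|\theta|+|\nabla\theta|)$ in $B$. Hence $B\subset G$. Thus $G$ is both open and closed in $\Omega$, and $G=\Omega$.
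\end{proof}

\begin{remark}
The condition on $\partial_z|u_1|$ cannot be dropped entirely in our setting. The waves $1+ix_1$ and $1-ix_1$ are stationary solutions of the linear model for every $\kappa$. They have the same modulus and are not proportional.
\end{remark}

\section{Concluding remarks}
\label{SEC:Concl}

All three uniqueness results of~\cite{CRS} follow from one differentiation of the equation for the relative phase. Like the original proofs, ours use the data only through their first two $z$-derivatives at the incidence plane. They do not address data on a single plane $z>0$, for which the simulations in~\cite{CRS} suggest that sufficiently many media still give uniqueness. We also do not know whether two well-chosen media would be enough in Proposition~\ref{PROP:Three}.

\appendix

\section{Details on classical solutions}
\label{SEC:Regularity}

The uniqueness results remain true if we assume only that $u$, $\partial_zu$, $\nabla u$, and $\nabla^2u$ are continuous on $[0,\eps]\times\Omega$. This asks no more of $f$ than $f\in\cC^2(\Omega)$. The functions $r$ and $s$ are then merely continuous, and the only steps to revisit are the derivation and use of~\eqref{EQ:Key} and~\eqref{EQ:Key Q}.

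Write~\eqref{EQ:Relative} or~\eqref{EQ:Relative Q} as $\nabla\cdot(I\nabla\theta)+Q=0$, and note that
\[
I(z)\nabla\theta(z)-I(0)\nabla\theta(0)=I(0)\nabla\big(\theta(z)-\theta(0)\big)+\big(I(z)-I(0)\big)\nabla\theta(z).
\]
Test the difference of the equations at $z$ and at $0$ against $\chi\in\cC_c^\infty(B)$, integrate by parts, divide by $z$, and let $z\to0$. This gives
\[
\int_B\big[\partial_z\theta\;\nabla\cdot(I\nabla\chi)-\partial_zI\;\nabla\theta\cdot\nabla\chi+\partial_zQ\;\chi\big]\,d\bx=0\qquad\mbox{at}\ \ z=0.
\]
So~\eqref{EQ:Key} and~\eqref{EQ:Key Q} hold in the sense of distributions. The operator $L$ has continuous coefficients, so $Lb=0$ still holds pointwise, and the proofs for the quadratic model are unchanged.

For the other two models, \eqref{EQ:Key} reads
\[
\int_B\kappa\,\big[s\,\nabla\cdot(I\nabla\chi)-r\,\nabla\theta\cdot\nabla\chi\big]\,d\bx=0.
\]
Let $\chi=\chi_\eta$ be a standard mollifier of radius $\eta$ centered at $\bx_0$, so that $\|\nabla\chi_\eta\|_{L^1}=O(\eta^{-1})$ and $\|\Delta\chi_\eta\|_{L^1}=O(\eta^{-2})$. The first combination $\kappa$ in the proof of Theorem~\ref{THM:Linear} is $O(\eta^2)$ on the support of $\chi_\eta$. By continuity of $Is$, the integral is therefore
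\[
(Is)(\bx_0)\int_B\kappa\,\Delta\chi_\eta\,d\bx+o(1)\longrightarrow(Is)(\bx_0)\qquad\mbox{as}\ \ \eta\to0.
\]
Hence $s\equiv0$. The second combination is $O(\eta)$ on the support of $\chi_\eta$, and the integral is then
\[
-(r\nabla\theta)(\bx_0)\cdot\int_B\kappa\,\nabla\chi_\eta\,d\bx+o(1)\longrightarrow\big(r|\nabla\theta|^2\big)(\bx_0).
\]
Hence $\nabla\theta\equiv0$, as before.

\end{document}
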